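\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=28mm]{geometry}

\newcommand{\GOI}{{\sc goi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The range of geometric--optical illusions\\ in the Poincar\'e model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the model of Ehm and Wackermann, a circle drawn over a pattern of curves
(``context'') is cut along a diameter, and each half is perceived as a shortest
path in a perturbation, of strength $\alpha$, of the Poincar\'e metric. We ask
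what this model can produce when $\alpha$ is fixed and the context is free. For
exact shortest paths, the percepts of a half circle fill precisely its open
hyperbolic neighborhood of radius $\pi\sqrt{\alpha/2}$. The limiting shape is a
pair of logarithmic spirals. If the context turns at a radial rate at most $M$,
the largest distortion has order $\min\{\sqrt\alpha,\alpha(1+M)\}$ for small
$\alpha$. Without such a restriction, the predictions for finitely many cuts
are independent. Given one curve for each cut, passing through its cut points
and with $\sqrt{2\alpha}$-Lipschitz logarithmic radius, a single context
produces all of them to any accuracy. The upper bound comes from the Morse
lemma with its best constant, which we determine for rectifiable arcs in
CAT$(-1)$ spaces whose subarcs satisfy
$\mathrm{length}\le\lambda\cdot\mathrm{distance}+c$. For $c=0$ it is
$\frac\pi2\sqrt{\lambda^2-1}$.

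\smallskip\noindent
{\em Keywords}: calibration, geodesic, geometric--optical illusions,
logarithmic spiral, Morse lemma, Poincar\'e model

\smallskip\noindent
{\em Abbreviation}: \GOI: geometric--optical illusion
\end{abstract}

% ----------------------------------------------------------------------
\section{Introduction}

The form that we see in a drawing depends on what else is drawn around it. A
circle laid over a fan of lines, for instance, may appear flattened on one side
\citep{Orb1939}. In a geometric--optical illusion (\GOI) of this kind the circle
is called the {\em target}, the surrounding pattern the {\em context}, and the
form actually seen the {\em percept}.

\citet{EW2012} described the percept of a straight target as a shortest path in
a metric that makes motion along the context curves more expensive than motion
across them. They then extended the description to circles \citep{EW2016}. The
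circle is cut along a diameter, and each half is regarded as a geodesic of a
Poincar\'e half plane, whose metric the context perturbs. One parameter,
$\alpha$, controls the perturbation. For a given context they compute the
distortion to first order in $\alpha$, and they estimate $\alpha$ by experiment.

A model is also characterized by what it rules out. The context is at the
experimenter's disposal, so it is natural to ask: {\em how strong an illusion
can be obtained, at a given $\alpha$, by choosing the context as well as
possible?} First-order theory cannot answer this. Its distortion involves
derivatives of the context and is unbounded as the context varies. A related
question concerns the diameter, which is chosen by the modeler and is not part
of the stimulus. {\em How much of the predicted distortion can be due to that
choice?}

We answer both questions for the exact shortest paths of the model. The possible
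percepts fill an explicit region whose width is of order $\sqrt\alpha$, and the
choice of the diameter can account for a distortion of this full size. The
existence of {\em some} bound goes back to \citet{Mor1924}, and bounds for
general hyperbolic spaces were obtained by \citet{Shc2013} and \citet{GS2019}.
Our problem requires the best constant in the hyperbolic plane, which to our
knowledge is not in the literature. It also requires showing that the special
metrics of the model come arbitrarily close to that constant.

Section~2 sets up the model, Section~3 states the results, and Section~4
discusses their meaning and their relation to earlier work. All proofs are given
in the appendices.

% ----------------------------------------------------------------------
\section{Mathematical model}

\subsection{Target, context, and percept}

The target is the circle $|x|=r$. A {\em cut} is a line through the origin, and
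its {\em cut points} are the two points where it meets the target. Unless stated
otherwise the cut is the $x_1$ axis. A {\em context} is a smooth unit vector
field $v$ on an open set that contains the target and both open half planes.
Radial and concentric patterns, which are singular at the origin, are thus
admitted. For $\alpha>0$ we put
\[
k=\sqrt{2\alpha},\qquad \lambda=\sqrt{1+k^2},\qquad
D=\frac{\pi k}{2}=\pi\sqrt{\alpha/2}.
\]
Following \citet{EW2016}, a curve $\gamma$ in either half plane has the length
\begin{equation}\label{len}
L_\alpha(\gamma)=\int\frac{\|\dot\gamma\|_v}{|\gamma_2|}\,dt,
\qquad \|\xi\|_v^2=|\xi|^2+k^2\langle\xi,v\rangle^2=\langle\xi,G\xi\rangle ,
\end{equation}
where $G=I+k^2v\otimes v$. For another cut, $|\gamma_2|$ is replaced by the
Euclidean distance from that cut. Thus $L_0$ is hyperbolic length.

A {\em half percept} is a curve in one of the open half planes that runs from
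one cut point to the other, and whose compact subarcs all minimize $L_\alpha$
between their endpoints. Half percepts are smooth curves, and they always exist
(Appendix~B). A {\em percept} consists of one half percept on each side together
with the cut points. We do not assume that it is unique.

This is the exact geodesic $\gamma_\alpha$ of \citet{EW2016}. Their computed
prediction replaces it by a first-order approximation and then rescales the
figure to restore its area. We make no approximation. Rescaling has no effect on
the ratios of radii considered below.

\subsection{Logarithmic polar coordinates}

Write $x=re^u(\cos\theta,\sin\theta)$. The coordinates $(\theta,u)$ are
conformal. If tangent vectors are expressed in them, and $v$ in the corresponding
orthonormal frame, then for the cut at angle $\beta$
\[
L_\alpha(\gamma)=\int W\,\|\dot\gamma\|_v\,dt,\qquad
W=\frac1{|\sin(\theta-\beta)|},\qquad v=(\cos\phi,\sin\phi).
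\]
Here $\phi$ is the angle between the context and the circles about the origin.
We call $\sup|\partial_u\phi|$ the {\em radial turning rate} of the context.

For $\beta=0$ and $0<\theta<\pi$ we also use $\rho=\log\tan(\theta/2)$. Then
\[
W=\cosh\rho,\qquad d\rho=W\,d\theta,\qquad
\theta-\frac\pi2=\gd\rho:=\int_0^\rho\frac{dy}{\cosh y},
\]
with $\gd\infty=\pi/2$, and the hyperbolic metric becomes
\begin{equation}\label{fermi}
ds^2=d\rho^2+\cosh^2\!\rho\;du^2 .
\end{equation}
The lines $u=\mathrm{const}$ are geodesics with arc length $\rho$. The upper half
$\tau$ of the target is the line $u=0$, and the signed hyperbolic distance $d$
from $\tau$ satisfies
\begin{equation}\label{dist}
\sinh d=\cosh\rho\,\sinh u=\frac{|x|^2-r^2}{2rx_2}.
\end{equation}

% ----------------------------------------------------------------------
\section{Range of the predictions}

\subsection{The largest distortion}

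\begin{theorem}\label{T1}
Let $\alpha>0$. A point $x$ with $x_2\ne0$ lies on a percept, for some context,
if and only if
\begin{equation}\label{range}
\bigl||x|^2-r^2\bigr|<2r|x_2|\sinh D .
\end{equation}
In particular, every percept lies in the annulus $re^{-D}<|x|<re^{D}$. The
supremum of $\max|x|/\min|x|$ over all percepts is $e^{2D}=e^{\pi\sqrt{2\alpha}}$.
\end{theorem}

The region (\ref{range}) consists of two crescents, bounded by the circles with
centers $(0,\pm r\sinh D)$ through the cut points. The extreme shape is the
pointed arch
\begin{equation}\label{arch}
|x|=r\exp\bigl(k\min\{\theta,\pi-\theta\}\bigr),\qquad 0<\theta<\pi,
\end{equation}
made of two logarithmic spirals. It is unique up to hyperbolic isometries
preserving $\tau$, in the sense of Proposition~\ref{P1}. It is a limit of half
percepts, but its corner prevents it from being one.

\subsection{Independence of the predictions for different cuts}

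A {\em profile} for the cut at angle $\beta$ is a $2\pi$-periodic function $U$
with
\[
|U(\theta)-U(\theta')|\le k|\theta-\theta'|,\qquad U(\beta)=U(\beta+\pi)=0 .
\]
It describes the closed curve $|x|=re^{U(\theta)}$.

\begin{theorem}\label{T2}
Let $\alpha>0$ and $\varepsilon>0$. Let $\beta_1,\dots,\beta_n$ be distinct
modulo $\pi$, and let $U_j$ be any profile for the cut at angle $\beta_j$. There
is one context, smooth on $\R^2\setminus\{0\}$, such that for each $j$ every
percept for the cut at angle $\beta_j$ is within Euclidean Hausdorff distance
$\varepsilon$ of the curve described by $U_j$.
\end{theorem}

For example, take $U_1(\theta)=k\dist(\theta,\pi\Z)$ for the horizontal cut and
$U_2(\theta)=U_1(\theta-\pi/2)$ for the vertical cut. With the first cut, the
vertical diameter of the percept exceeds the horizontal one by a factor close to
$e^D$, the limit set by Theorem~\ref{T1}. With the second cut and the same
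stimulus, the horizontal diameter exceeds the vertical one by such a factor.

\subsection{Contexts that turn at a bounded rate}

The contexts constructed for Theorem~\ref{T2} turn rapidly inside thin strips.
The next result shows how much turning is needed for a distortion of order
$\sqrt\alpha$. Let $A(\alpha,M)$ be the supremum of $|\log(|x|/r)|$ over all
points of all percepts whose context has radial turning rate at most $M$.

\begin{theorem}\label{T3}
There are absolute constants $\alpha_0,C_1,C_2>0$ such that, for
$0<\alpha\le\alpha_0$ and all $M\ge0$,
\[
C_1\min\{\sqrt\alpha,\alpha(1+M)\}\le A(\alpha,M)\le
C_2\min\{\sqrt\alpha,\alpha(1+M)\}.
\]
The lower bound holds already for rotationally symmetric contexts.
\end{theorem}

\subsection{The underlying geometric inequality}

Call a locally rectifiable curve a {\em $(\lambda,c)$-arc} if the length of each
compact subarc is at most $\lambda$ times the distance between its endpoints,
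plus $c$. Its {\em chord} is the geodesic with the same endpoints. Since
$L_0\le L_\alpha\le\lambda L_0$, every $L_\alpha$-shortest path is a
$(\lambda,0)$-arc of the hyperbolic plane. Likewise, a path whose
$L_\alpha$-length exceeds the minimum by at most $c$ is a $(\lambda,c)$-arc.

\begin{theorem}\label{T4}
Let $\lambda>1$, $k=\sqrt{\lambda^2-1}$ and $c\ge0$. Let $(\rho_*,s_*)$ be the
unique nonnegative solution of
\[
\tanh s_*=\lambda\tanh\rho_*,\qquad s_*=\lambda\rho_*+c/2 .
\]
In a complete CAT$(-1)$ space, the Hausdorff distance between a compact
$(\lambda,c)$-arc and its chord is at most
\[
D(\lambda,c)=\arcosh\frac{\cosh s_*}{\cosh\rho_*}
+k\Bigl(\frac\pi2-\gd\rho_*\Bigr).
\]
For every $\lambda$ and $c$ this constant is best possible in the hyperbolic
plane. In particular, $D(\lambda,0)=\frac\pi2\sqrt{\lambda^2-1}$.
\end{theorem}

% ----------------------------------------------------------------------
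\section{Discussion}

\subsection{Size of the effect}

For a context of horizontal lines, the substitution $x_1\mapsto\lambda x_1$
turns (\ref{len}) into hyperbolic length. The percept is therefore the ellipse
$\lambda^2x_1^2+x_2^2=\lambda^2r^2$. At $\alpha=0.03$, the value illustrated by
\citet[Fig.~5]{EW2016}, its vertical elongation is about $3\%$. At the same
$\alpha$, other contexts move the top of the circle to nearly $1.47\,r$ or
$0.68\,r$. A small value of $\alpha$ thus leaves room for a large distortion.
Conversely, a percept with $\max|x|/\min|x|=Q$ requires
$\alpha>(\log Q)^2/(2\pi^2)$, whatever the context.

\subsection{Status of the cut}

\citet[Section~4.4]{EW2016} report that turning their stimuli by a right angle
changes the predictions little. Theorem~\ref{T2} does not contradict that
observation, but shows that it depends on the stimuli. The reason is that
different cuts assign different weights $W$ to the same part of the circle, and
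these weights are linearly independent on every interval. A context can offer
several routes of almost equal cost, arranged so that each weight selects its
own.

\subsection{Relation to earlier work}

\citet{Mor1924} showed that the shortest paths of a metric comparable to the
hyperbolic one stay a bounded distance from hyperbolic geodesics.
\citet{GS2019}, correcting \citet{Shc2013}, proved the bound $92K^2(C+\delta)$
for $(K,C)$-quasi-geodesics in $\delta$-hyperbolic spaces, which is optimal up
to a constant factor. Their setting is more general than ours and allows
discontinuous curves. Their bound, however, does not tend to zero as $K\to1$
with $C=0$, which is the regime relevant to {\GOI}s. Up to parameterization,
$(K,0)$-quasi-geodesics are the same as $(K^2,0)$-arcs. For CAT$(-1)$ spaces
Theorem~\ref{T4} therefore gives the exact constant $\frac\pi2\sqrt{K^4-1}$.

Bounds that do tend to zero are well known for curves of small geodesic
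curvature \citep[e.g.][Lemma~2.5]{Lei2006}, but percepts obey no uniform
curvature bound. The model curves for such estimates, the equidistants of a
geodesic, are not extremal here. Those that are $(\lambda,0)$-arcs reach only
the distance $\arsinh k$.

Our proof of the upper bound combines the convexity argument of Steiner
symmetrization with an inequality of Gronwall type. The construction of contexts
uses the classical method of calibration. It also uses thin, inexpensive
channels, an idea familiar from the approximation of Finsler metrics by
Riemannian ones \citep[cf.][]{BBF2002}. Here the channels must be made by turning
$v$ alone, and they must serve several weights at once.

\subsection{Conclusion and outlook}

At a given $\alpha$ the model confines the percept to the region (\ref{range})
and to no smaller one. Theorem~\ref{T4} carries the upper bound over to the
general scheme proposed by \citet{EW2016}, whenever the base geometry is complete
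and simply connected with curvature at most $-1$, and the perturbation
multiplies lengths by factors between $1$ and $\lambda$.

These are statements about shortest paths in a model. They do not cover
non-minimizing solutions of the geodesic equation, and they do not assert that
observers see distortions of this size. Theorem~\ref{T3} suggests a way to find
out. One could increase $M$ in the rotationally symmetric contexts
$\phi=\pi/4+Mu$ and record at what point observation and prediction part.

% ----------------------------------------------------------------------
\section*{Appendix}

\subsection*{A. Distance between an arc and its chord}

{\sc Step 1}: {\em Level crossings.}
Let $\gamma$ be a $(\lambda,0)$-arc in the hyperbolic plane, parameterized by arc
length. Either it is compact, with a chord of length $2\ell$, or it joins two
distinct ideal points, in which case $\ell=\infty$. Let $P\in\gamma$ have distance
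$d>0$ from the chord. After an isometry, $P$ has coordinates $(\rho,u)=(0,d)$ and
its nearest point on the chord is $(0,0)$. The chord then lies in $\{u\le0\}$. In
the ideal case it is the line $u=0$, and $u\to0$ at both ends of $\gamma$.

For $0<t<d$, follow $\gamma$ from $P$ in each direction until it first meets the
level $u=t$. Let $\rho_\pm(t)$ be the $\rho$ coordinates of these two points, and
let $\gamma_t$ be the subarc between them. The hitting times are monotone in $t$,
so the subarcs are nested and $\rho_\pm$ are measurable. Put
\[
a(t)=\tfrac12|\rho_+(t)-\rho_-(t)|,\qquad
y(t)=\frac1{2k}\int_t^d(\cosh\rho_++\cosh\rho_-)\,dt' .
\]
The level is a geodesic, so the endpoints of $\gamma_t$ have distance $2a(t)$.

\medskip\noindent
{\sc Step 2}: {\em A differential inequality.}
By (\ref{fermi}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\dot\rho|+k\cosh\rho\,|\dot u|\le\lambda\quad\text{almost everywhere.}
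\end{equation}
Integrate this over $\gamma_t$. The first term contributes at least $2a(t)$. The
second contributes at least $2k^2y(t)$, by the area formula, since $\gamma_t$
contains both first crossings of each level in $(t,d)$. Hence
\begin{equation}\label{key}
2a(t)+2k^2y(t)\le\lambda L_0(\gamma_t)\le2\lambda^2a(t).
\end{equation}
As $\lambda^2=1+k^2$, this gives $y\le a$. Inserting $y\le a$ on the left of
(\ref{key}) gives $y\le L_0(\gamma)/(2\lambda)\le\ell$. Moreover, almost
everywhere,
\begin{equation}\label{gron}
-ky'=\cosh a\,\cosh\frac{\rho_++\rho_-}{2}\ge\cosh y .
\end{equation}
Since $y(d)=0$, integration yields $d-t\le k\gd y(t)\le k\gd\ell$. Letting
$t\to0$, we obtain $d\le k\gd\ell$.

\medskip\noindent
{\sc Step 3}: {\em Equality.}
Consider the arch
\begin{equation}\label{archl}
u=k(\gd\ell-\gd|\rho|),\qquad|\rho|\le\ell .
\end{equation}
Along it $ds=\lambda|d\rho|$. Since $\rho$ is a $1$-Lipschitz function on the
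hyperbolic plane, the arch is a $(\lambda,0)$-arc. Its apex attains the bound.

Conversely, suppose that $d=k\gd\ell$. Then (\ref{gron}) is an equality almost
everywhere. Thus $k\gd y(t)=d-t$, and
$\{\rho_-(t),\rho_+(t)\}=\{-y(t),y(t)\}$ for almost all $t$. The image of
$\gamma$ is closed, so it contains the arch. If $\ell<\infty$, the arch already
has the greatest length $2\lambda\ell$ allowed for $\gamma$. If $\ell=\infty$, it
is a connected subset of the properly embedded curve $\gamma$ that approaches both
ends. In either case it is all of $\gamma$. We have proved the following.

\begin{proposition}\label{P1}
In the hyperbolic plane, a $(\lambda,0)$-arc with a chord of length
$2\ell\le\infty$, as in Step~1, stays within distance $k\gd\ell$ of that chord.
This distance is attained if and only if the arc is congruent to the arch
(\ref{archl}).
\end{proposition}

\noindent
{\sc Step 4}: {\em The additive constant.}
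The function $\artanh(\lambda\tanh\rho)-\lambda\rho$ increases strictly from $0$
to $\infty$ on $[0,\artanh\lambda^{-1})$. So $(\rho_*,s_*)$ in Theorem~\ref{T4}
exists and is unique. Let $c>0$, and define $h_*>0$ and $S$ by
\[
\cosh h_*=\frac{\cosh s_*}{\cosh\rho_*},\qquad
\cosh S(\rho)=\cosh h_*\cosh\rho .
\]
Then $S(\rho)$ is the distance from $(0,d)$ to $(\rho,d-h_*)$. It is convex in
$\rho$, with $S(\rho_*)=s_*$ and $S'(\rho_*)=\tanh\rho_*/\tanh s_*=1/\lambda$.
Therefore
\begin{equation}\label{top}
\lambda S(\rho)-|\rho|\ge\lambda s_*-\rho_*=k^2\rho_*+\lambda c/2 .
\end{equation}

Let $\gamma$ be a compact $(\lambda,c)$-arc, with $P$, $d$, $\rho_\pm$, $a$ and
$\gamma_t$ as in Step~1. To prove $d\le D(\lambda,c)$ we may assume that
$t_*=d-h_*>0$. For $0<t<t_*$ redefine
\[
y(t)=\rho_*+\frac1{2k}\int_t^{t_*}(\cosh\rho_++\cosh\rho_-)\,dt' .
\]
On each branch of $\gamma_t$, use (\ref{top}) up to the first crossing of the
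level $t_*$, and (\ref{cs}) from there on. Adding the results gives
\[
\lambda c+|\rho_+(t)|+|\rho_-(t)|+2k^2y(t)\le\lambda L_0(\gamma_t)
\le2\lambda^2a(t)+\lambda c .
\]
Again $y\le a$, and (\ref{gron}) follows. Since now $y(t_*)=\rho_*$, we get
$t_*\le k(\pi/2-\gd\rho_*)$, that is, $d\le D(\lambda,c)$.

For sharpness let $d=D(\lambda,c)$. Join $(0,d)$ by geodesics to
$(\pm\rho_*,d-h_*)$, and continue along the spirals $u=k(\pi/2-\gd|\rho|)$. Let
$s$ be signed arc length from the apex. On the geodesic piece with $s>0$, the
ratio $\sinh\rho/\sinh s$ is a constant less than $1$. So $\rho(s)$ is convex
there, and its final slope is $\tanh\rho_*/\tanh s_*=1/\lambda$. Along the whole
curve, $s-\lambda\rho$ is thus nondecreasing, from $-c/2$ to $c/2$. Hence the
curve is a $(\lambda,c)$-arc. The chords of its long symmetric subarcs lie on
levels $u=t$ with $t\to0$, at distance $d-t$ from the apex.

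\medskip\noindent
{\sc Step 5}: {\em CAT$(-1)$ spaces.}
We use the majorization theorem of \citet{Res1968}. For a closed rectifiable
curve in a complete CAT$(-1)$ space, there is a convex region of the hyperbolic
plane, possibly degenerate, and a $1$-Lipschitz map of it into the space that
takes its boundary onto the curve, preserving arc length.

Apply this to a $(\lambda,c)$-arc followed by its chord. Distances between
boundary points are at least those between their images. So the part of the
boundary corresponding to the arc is a $(\lambda,c)$-arc, and the remaining part
is its chord. The bound in the plane then passes to the image. Finally, the
nearest-point projection of the arc to its chord is continuous and fixes the
endpoints, so it is onto. Every point of the chord is therefore within
$D(\lambda,c)$ of the arc as well. This proves Theorem~\ref{T4}. \qed

\subsection*{B. Half percepts and their ends}

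{\sc Step 1}: {\em Progress along the target.}
Let $\gamma(s)$, $s\in\R$, be a $(\lambda,0)$-arc of unit hyperbolic speed that
stays within distance $D$ of $\tau$. By Proposition~\ref{P1}, every upper half
percept is such a curve. Projecting two of its points to $\tau$ shows that
\[
|\rho(s')-\rho(s)|\ge|s'-s|/\lambda-4D .
\]
In particular, $\rho(s')-\rho(s)$ has constant sign on the connected set
$\{s'-s>4\lambda D\}$. We orient $\gamma$ so that this sign is positive, and
shift $s$ so that $\rho(0)=0$. Then
\begin{equation}\label{prog}
\rho(s')-\rho(s)\ge(s'-s)/\lambda-4D(1+\lambda)\qquad(s'\ge s).
\end{equation}
By (\ref{dist}) and (\ref{prog}), $\gamma(s)$ tends to the two cut points as
$s\to\pm\infty$, uniformly over all such curves.

This also gives existence. The perturbed metric is complete, so the points
$\rho=\pm\ell$ of $\tau$ are joined by a shortest path. It crosses $\rho=0$ and
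stays within $D$ of $\tau$. As $\ell\to\infty$, a subsequence converges locally
uniformly to a complete minimizing geodesic within $D$ of $\tau$, which is a half
percept.

\medskip\noindent
{\sc Step 2}: {\em Euler--Lagrange equation.}
For a half percept write $(\dot\theta,\dot u)=W^{-1}(\cos\psi,\sin\psi)$, and put
\begin{equation}\label{mom}
N=\sqrt{1+k^2\cos^2(\psi-\phi)},\qquad
q=\frac{\sin\psi+k^2\cos(\psi-\phi)\sin\phi}{N}.
\end{equation}
The Euler--Lagrange equation of $W\|\dot\gamma\|_v$ for the variable $u$ is
\begin{equation}\label{EL}
\frac{d}{ds}(Wq)=\frac{\alpha\sin2(\psi-\phi)}{N}\,\partial_u\phi .
\end{equation}
The context is smooth at the cut points, so the right-hand side is bounded along
$\gamma$. Thus $Wq$ grows at most linearly in $|s|$, whereas $W$ grows
exponentially by (\ref{prog}). Hence $q\to0$. Now $Nq$ is the second component of
$G(\cos\psi,\sin\psi)$, and the first component of $G^{-1}(1,0)$ is positive. This
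gives the following fact, of a kind familiar for conformally compact metrics.

\begin{proposition}\label{P2}
Near each cut point, a half percept is a graph $u=u(\theta)$. Its slope tends to
the slope of the vector $G^{-1}(1,0)$ at that point.
\end{proposition}

\subsection*{C. Construction of contexts}

We prove Theorem~\ref{T2}, working on the flat cylinder
$(\theta,u)\in\T\times\R$, where $\T=\R/2\pi\Z$. Put
$W_j=1/|\sin(\theta-\beta_j)|$. The angles $\beta_j$ and $\beta_j+\pi$ are called
cut angles.

\medskip\noindent
{\sc Step 1}: {\em Choosing the context from a vector.}
Every $p\in\R^2$ with $1<|p|<\lambda$ can be written uniquely as
\[
p=\lambda\sin\eta\;v+\cos\eta\;v^\perp,\qquad0<\eta<\pi/2,\quad|v|=1,
\]
where $v^\perp$ is $v$ turned by $+\pi/2$. Define
\[
V(p)=v,\qquad R(p)=\lambda^{-1}\sin\eta\;v+\cos\eta\;v^\perp=G^{-1}p .
\]
Both maps are smooth and commute with rotations. As $\eta$ increases, $|p|$
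increases from $1$ to $\lambda$ and $|R(p)|$ decreases from $1$ to $1/\lambda$,
with nonzero derivatives. So $R$ is a diffeomorphism onto the annulus
$1/\lambda<|\xi|<1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cal}
\langle p,\xi\rangle\le\|\xi\|_{V(p)}\quad\text{for all }\xi,\qquad
\langle p,R(p)\rangle=\|R(p)\|_{V(p)}=1 .
\end{equation}
In particular, for $1<w<\lambda$ we have $R(w,0)=(1,m)/w$ for some $m=m(w)$ with
$1+m^2<w^2$.

\medskip\noindent
{\sc Step 2}: {\em Preparing the profiles.}
After an arbitrarily small uniform change of the profiles, we may assume that
they are smooth and that, for some $w\in(1,\lambda)$:
\begin{enumerate}
\item[(a)] the vectors $T_j=(1,U_j')$ satisfy $|T_j|<w$;
\item[(b)] all $U_j'$ equal $m(w)$ near every cut angle;
\item[(c)] for $i\ne j$, $U_i-U_j$ has finitely many zeros, none at a cut angle.
\end{enumerate}
Indeed, multiply the profiles by a factor slightly below $1$, mollify them, and
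choose $w$ to satisfy (a). Next change their slopes to $m(w)$ on very short
intervals. This is compatible with (a), which is an open and convex condition on
the slope. Finally, use $C^1$-small corrections preserving (b) to restore
periodicity and the prescribed zeros, to separate the values at the cut angles,
and to make all intersections transverse.

Let $\Gamma_j$ be the graph of $U_j$. Call the zeros in (c) crossing angles, and
let $\Theta$ be the finite set of all cut angles and crossing angles.

\medskip\noindent
{\sc Step 3}: {\em A cost function under which $W_i$ prefers $\Gamma_i$.}
On each component $J$ of $\T\setminus\Theta$, the weights $W_i$ are linearly
independent, because they extend to meromorphic functions with disjoint sets of
poles. Hence there are $h_j,g\in C_c^\infty(\T\setminus\Theta)$ with $g\ge0$ and
\[
\int_JW_ih_j\,d\theta=1-\delta_{ij},\qquad\int_Jg\,d\theta=1
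\qquad\text{for all }i,j,J .
\]
Consequently there are $f_{ij}\in C_c^\infty(\T\setminus\Theta)$ with
$f_{ij}'=W_ih_j-(1-\delta_{ij})g$.

Let the compact set $K\subset\T\setminus\Theta$ contain all these supports.
Choose $\delta>0$ so that $|U_i-U_j|>4\delta$ on $K$ for $i\ne j$. Take a smooth
function $\zeta$ that equals $1$ on $[-\delta,\delta]$ and vanishes outside
$[-2\delta,2\delta]$. With $\Pi=\prod_j\tanh^2(u-U_j)$ and a constant $B>0$, set
\[
h=B\Pi+\sum_jh_j\,\zeta(u-U_j),\qquad
f_i=\sum_jf_{ij}\,\zeta(u-U_j),\qquad
e_i=h-\frac{\partial_\theta f_i}{W_i}.
\]
These functions are smooth and bounded, with bounded first derivatives. There are
three cases.
\begin{itemize}
\item If $\theta\notin K$, then $e_i=B\Pi$ and $\partial_uf_i=0$.
\item If $\theta\in K$ and $|u-U_j|\le\delta$, then
$e_i=B\Pi+(1-\delta_{ij})g/W_i$ and $\partial_uf_i=0$.
\item At all other points, $\Pi\ge\tanh^{2n}\delta$.
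\end{itemize}
For large $B$ we therefore have
\begin{equation}\label{zero}
e_i\ge2\lambda|\partial_uf_i|,\qquad
\{e_i=0\}=\Gamma_i\cup\bigcup_{j\ne i}\bigl(\Gamma_j\cap\{g=0\}\bigr).
\end{equation}
Multiply $h$, the $f_i$ and the $e_i$ by one small positive constant. This
preserves (\ref{zero}), and ensures that $e_i\le1$ and that the function $b=w+h$
satisfies
\[
\max_{j,\theta}|T_j|<\inf b\le\sup b<\lambda .
\]
Note that $b=w$ on the graphs near the cut angles.

\medskip\noindent
{\sc Step 4}: {\em The contexts.}
Along $\Gamma_j$ define $p_j(\theta)=R^{-1}(T_j/b)$. By (\ref{cal}),
\[
\langle p_j,T_j\rangle=\|T_j\|_{V(p_j)}=b .
\]
It follows that $p_j=(b,0)+a_j\,(-U_j',1)$ for a smooth function $a_j(\theta)$.
By (b), all $a_j$ vanish near the cut angles. The segment from $(b,0)$ to $p_j$
lies in the annulus $1<|p|<\lambda$, since its endpoints have norm less than
$\lambda$ and $\langle p,T_j\rangle=b>|T_j|$ along it.

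Fix a smooth function $\omega$ on $\R$ with $0\le\omega'\le1$, $\omega'(0)=1$, and
$\omega'=0$ outside $[-1,1]$. For $\nu=1,2,\dots$, let $z_\nu:\T\to[0,1]$ be
smooth, zero near the crossing angles, and equal to $1$ outside their
$1/\nu$-neighborhoods. For $\epsilon>0$ put
\[
\chi_\nu=\epsilon\,z_\nu\sum_ja_j\,\omega\Bigl(\frac{u-U_j}{\epsilon}\Bigr),
\qquad p=(b,0)+\nabla\chi_\nu .
\]
For fixed $\nu$ and $\epsilon\to0$ we have, uniformly on the cylinder,
\[
p=(b,0)+z_\nu\sum_ja_j\,\omega'\Bigl(\frac{u-U_j}{\epsilon}\Bigr)(-U_j',1)
+O(\epsilon).
\]
For small $\epsilon$, at most one term of the sum contributes at any point. So
$p$ is within $O(\epsilon)$ of $(b,0)$ or of one of the segments above, and by
compactness $1<|p|<\lambda$ everywhere. Thus $v_\nu=V(p)$ is a smooth context on
the cylinder, that is, on $\R^2\setminus\{0\}$.

On $\Gamma_j$ we have $p=p_j+O(\epsilon)$ wherever $z_\nu=1$. On a fixed
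neighborhood of the cut angles, $\chi_\nu=0$, and there $p=p_j=(w,0)$ on
$\Gamma_j$. The weights are bounded outside this neighborhood, and the measure of
$\{z_\nu\ne1\}$ tends to zero. Choosing $\epsilon=\epsilon_\nu$ small enough, we
obtain, for each $i$ and as $\nu\to\infty$,
\begin{equation}\label{err}
\sup|\chi_\nu|\to0,\qquad
E_\nu:=\int_{\Gamma_i}W_i\,\bigl|\,\|T_i\|_{v_\nu}-b\,\bigr|\,d\theta\to0 .
\end{equation}

\medskip\noindent
{\sc Step 5}: {\em Calibration.}
Fix $i$ and one side of the $i$-th cut. Rotate so that this side is
$0<\theta<\pi$, restrict everything to it, and drop the index $i$. Put
$F=w\rho+f$ and $\mu=e/b\in[0,1]$. Then
\[
(1-\mu)Wb=wW+\partial_\theta f=\partial_\theta F,\qquad
\tfrac12\mu W\ge|\partial_uF| ,
\]
the latter by (\ref{zero}). Combine (\ref{cal}) and $\|\xi\|_{v_\nu}\ge|\xi|$
with the weights $1-\mu$ and $\mu$. This gives
\begin{equation}\label{low}
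W\|\xi\|_{v_\nu}\ge dF(\xi)+\tfrac12\mu W|\xi|+(1-\mu)W\,d\chi_\nu(\xi).
\end{equation}
On $\Gamma$ we have $\mu=0$ and $dF(T)=Wb$.

Let $\gamma_\nu$ be any half percept for $v_\nu$, parameterized as in Appendix~B.
At the cut points $G^{-1}(w,0)=R(w,0)$ has slope $m$. By Proposition~\ref{P2} and
(b), $W|u-U|\to0$ at both ends of $\gamma_\nu$. Thus the endpoints of a long
subarc of $\gamma_\nu$ can be joined to $\Gamma$ by radial segments of
arbitrarily small length, on which $F$ is constant.

These segments and the intervening part of $\Gamma$ form a competing path. The
$L_\alpha$-length of the subarc is therefore at most the increment of $F$, plus
$E_\nu$, plus a term that vanishes as the subarc exhausts $\gamma_\nu$. Compare
this with the integral of (\ref{low}), and integrate its last term by parts:
\[
\frac12\int_\R\mu(\gamma_\nu(s))\,ds\le
E_\nu+\int_{\gamma_\nu}\chi_\nu\,d\bigl((1-\mu)W\bigr).
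\]
By (\ref{prog}), the last integrand vanishes outside a bounded interval of $s$
that does not depend on $\nu$. On that interval $\gamma_\nu$ stays in a fixed
compact set. Hence (\ref{err}) gives
\begin{equation}\label{mu}
\int_\R\mu(\gamma_\nu(s))\,ds\to0 .
\end{equation}

\medskip\noindent
{\sc Step 6}: {\em The limit.}
Every subsequence of $(\gamma_\nu)$ has a further subsequence that converges
locally uniformly to a curve $\gamma$. By Appendix~B the convergence is uniform in
the Euclidean plane, and $\gamma$ joins the cut points. The hyperbolic distance
between $\gamma(s)$ and $\gamma(s')$ is at least $|s-s'|/\lambda$, so $\gamma$ is
injective. By (\ref{mu}) it lies in $\{e=0\}$.

In each component of $(0,\pi)\setminus\Theta$ choose an angle with $g>0$. By
(\ref{zero}), $\gamma$ can meet the corresponding rays only on $\Gamma$. These
rays divide the half plane into sectors. In each inner sector, $\Gamma$ meets the
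union of the other graphs in at most one point. In the two outer sectors it does
not meet them at all.

Suppose that $\gamma$ lies off $\Gamma$ on some maximal open parameter interval.
This part of $\gamma$ stays in one sector, and each finite end of the interval is
mapped to an intersection of $\Gamma$ with another graph. A bounded interval would
contradict injectivity. An unbounded interval would belong to an outer sector and
would have one finite end, which is impossible too. So $\gamma$ lies on $\Gamma$,
and it covers $\Gamma$ because it joins the cut points.

The half percepts $\gamma_\nu$ were arbitrary, and there are only $2n$ half planes
to consider. For large $\nu$, the context $v_\nu$ therefore has the property
claimed in Theorem~\ref{T2}. \qed

\subsection*{D. The exact region}

We prove Theorem~\ref{T1}. By symmetry it suffices to determine the region in the
upper half plane. A half percept is smooth, whereas the arch (\ref{archl}) has a
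corner. By Proposition~\ref{P1}, every point of a half percept thus has distance
less than $D$ from $\tau$. By (\ref{dist}) this is (\ref{range}), and it implies
$|u|<D$.

Conversely, let $0\le d<D$ and put $U_0(\theta)=k\dist(\theta,\pi\Z)$. For
$0<\delta<D-d$ consider the profile $U=\max\{U_0-\delta,-U_0\}$. Its graph over
$(0,\pi)$ has points at negative signed distance from $\tau$, and a point at
signed distance $D-\delta>d$. By Theorem~\ref{T2} with $n=1$, some half percept
has points on both sides of the equidistant at distance $d$, and hence meets it.
The profile $-U$ treats negative distances.

The hyperbolic translations along $\tau$ act transitively on each equidistant.
They are M\"obius maps preserving the target and both half planes, so they
transport the context and its percepts together. The transported context is smooth
except at the images of $0$ and $\infty$, which lie on the extended cut and off
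the target. Hence every point of (\ref{range}) lies on a percept.

Finally, the profile equal to $U_0$ on $[0,\pi]$ and to $-U_0$ on $[\pi,2\pi]$
has maximum $D$ and minimum $-D$. By Theorem~\ref{T2}, the ratio
$\max|x|/\min|x|$ comes arbitrarily close to $e^{2D}$. \qed

\subsection*{E. Bounded turning rate}

We prove Theorem~\ref{T3}. Let $\alpha\le1$ and $\Delta=\alpha(1+M)$. All implied
constants are absolute. From (\ref{mom}) and (\ref{EL}),
\begin{equation}\label{three}
|q|\le|\sin\psi|+2\alpha,\qquad|\sin\psi|\le\lambda|q|+2\alpha,\qquad
\Bigl|\frac d{ds}(Wq)\Bigr|\le\alpha M .
\end{equation}

\noindent
{\sc Step 1}: {\em Upper bound.}
Let $|u|$ attain its maximum along a half percept at $s_0$. After a reflection we
may assume that $\rho(s_0)\ge0$. At $s_0$ we have $\sin\psi=0$, so
$|q(s_0)|\le2\alpha$. For $s\ge s_0$, (\ref{prog}) gives
$W(s_0)/W(s)=O(e^{-(s-s_0)/\lambda})$. Therefore
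\[
|q(s)|\le\frac{2\alpha W(s_0)+\alpha M(s-s_0)}{W(s)}=O(\Delta),\qquad
|u(s_0)|\le\int_{s_0}^\infty\frac{|\sin\psi|}{W}\,ds=O(\Delta).
\]
Together with $|u|<D$, this proves the upper bound.

\medskip\noindent
{\sc Step 2}: {\em Lower bound.}
Since $A(\alpha,M)$ is nondecreasing in $M$, it suffices to treat
$M\le\alpha^{-1/2}$. Take the rotationally symmetric context $\phi=\pi/4+Mu$. We
claim that, for small $\alpha$, each of its half percepts has
$\max|u|\ge C_1\Delta$.

Otherwise there is a sequence of parameters and half percepts with $\alpha\to0$
and $\max|u|=o(\Delta)$. Then $\Delta\to0$, and $\phi\to\pi/4$ uniformly along the
curves. On $0\le s\le1$ we have $1\le W\le\cosh1$. By the mean value theorem,
$\sin\psi=W\dot u=o(\Delta)$ at some point of this interval. By (\ref{three}),
$q$ and $\sin\psi$ are then $O(\Delta)$ on all of it.

Along a subsequence, these pieces of curve are thus graphs over intervals that
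contain a fixed open interval of $\theta$. Orient them by increasing $\theta$, and
let primes denote $d/d\theta$. Equations (\ref{mom}) and (\ref{EL}) become
\[
q=u'+\alpha+o(\Delta),\qquad(Wq)'=-\alpha MW+o(\Delta).
\]
Divide by $\Delta$, and pass to a subsequence with $\alpha/\Delta\to a\in[0,1]$.
Since $u'/\Delta\to0$ in the sense of distributions, we obtain $aW'=-(1-a)W$. This
says that $a\cot\theta=1-a$ on an interval, which is impossible. \qed

% ----------------------------------------------------------------------
\small
\begin{thebibliography}{9}

\bibitem[Braides et~al.(2002)]{BBF2002}
Braides, A., Buttazzo, G., \& Fragal\`a, I. (2002). Riemannian approximation of
Finsler metrics. {\it Asymptotic Analysis}, {\it 31}, 177--187.

\bibitem[Ehm and Wackermann(2012)]{EW2012}
Ehm, W., \& Wackermann, J. (2012). Modeling geometric--optical illusions: A
variational approach. {\it Journal of Mathematical Psychology}, {\it 56},
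404--416. arXiv:1211.6615.

\bibitem[Ehm and Wackermann(2016)]{EW2016}
Ehm, W., \& Wackermann, J. (2016). Geometric--optical illusions and Riemannian
geometry. {\it Journal of Mathematical Psychology}, {\it 71}, 28--38.
arXiv:1610.02227.

\bibitem[Gou\"ezel and Shchur(2019)]{GS2019}
Gou\"ezel, S., \& Shchur, V. (2019). A corrected quantitative version of the
Morse lemma. {\it Journal of Functional Analysis}, {\it 277}, 1258--1268.

\bibitem[Leininger(2006)]{Lei2006}
Leininger, C.~J. (2006). Small curvature surfaces in hyperbolic 3-manifolds.
{\it Journal of Knot Theory and Its Ramifications}, {\it 15}, 379--411.
arXiv:math/0409455.

\bibitem[Morse(1924)]{Mor1924}
Morse, H.~M. (1924). A fundamental class of geodesics on any closed surface of
genus greater than one. {\it Transactions of the American Mathematical Society},
{\it 26}, 25--60.

\bibitem[Orbison(1939)]{Orb1939}
Orbison, W.~D. (1939). Shape as a function of the vector-field.
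{\it American Journal of Psychology}, {\it 52}, 31--45.

\bibitem[Reshetnyak(1968)]{Res1968}
Reshetnyak, Yu.~G. (1968). Inextensible mappings in a space of curvature no
greater than $K$. {\it Siberian Mathematical Journal}, {\it 9}, 683--689.

\bibitem[Shchur(2013)]{Shc2013}
Shchur, V. (2013). A quantitative version of the Morse lemma and
quasi-isometries fixing the ideal boundary. {\it Journal of Functional Analysis},
{\it 264}, 815--836. arXiv:1110.6630.

\end{thebibliography}
\end{document}
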